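# A Sharp Threshold for Algebraic Convergence of Tensor Product Approximations under Pointwise Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $u$ be a function of $d\ge2$ variables with values in $[0,1]$, whose best rank-$m$ approximations converge in $L^2$ like $m^{-\alpha}$, in the canonical or the Tucker format. We prove that this assumption guarantees an algebraic rate for rank-$m$ approximations with values in $[0,1]$ if and only if $\alpha\ge(d-1)/2$. At and above this threshold we obtain an explicit rate, smaller than $\alpha$, with no smoothness assumption and no dependence on a grid. Below it, there is an indicator function for which every uniformly bounded sequence of rank-$m$ approximations converges at best like a negative power of $\log m$. The threshold is the same when only nonnegativity is required. As a consequence, below the threshold, a penalty parameter growing like a sufficiently large power of the rank can destroy algebraic convergence, whatever the algorithm.

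*Key words:* Tensor product approximation; Pointwise bounds; Nonnegative low-rank approximation; Convergence rates; Penalization; Markov inequality

## 1. Introduction

Separated representations replace a function $u$ on a product domain $\Omega=\Omega_1\times\dots\times\Omega_d$ by a short sum of products,

$$u(x)\approx u_m(x)=\sum_{i=1}^m w_i^1(x_1)\cdots w_i^d(x_d).$$

They are used in data analysis and in the numerical treatment of high-dimensional equations [11], and they are usually fitted in the $L^2$ norm. Many functions of interest also satisfy pointwise bounds. Densities are nonnegative, volume fractions lie in $[0,1]$, and diffusion coefficients lie between two positive constants. A good $L^2$ approximation need not satisfy these bounds.

Nouy and Falcó [15] proposed to enforce the bounds by a penalty term. They proved that the resulting progressive decompositions converge, in finite dimension and for a fixed penalty parameter. In their experiments on a smoothed indicator function, convergence slowed down as the parameter increased. They concluded by asking for other definitions that would enforce the constraints more accurately without a significant loss of convergence.

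Several algorithms for bounded or nonnegative low-rank approximation have since appeared [10, 19, 9, 2]. There, as here, the constraint is on the values of $u_m$, and the factors may change sign. A second line of work controls the error in the maximum norm. It relies either on smoothness [6], or on a factorization norm, with ranks that grow with the logarithm of the grid size [20, 22, 3]. These results do not decide whether a constrained sequence converging at a comparable speed exists at all.

In this paper, we settle this existence question on the scale of algebraic rates. Suppose that $0\le u\le1$ and that

$$\inf_{\operatorname{rank}v\le m}\|u-v\|_{L^2}=O(m^{-\alpha}),\tag{1}$$

for the canonical or the Tucker rank. The answer depends on the position of $\alpha$ relative to

$$\alpha_d=\frac{d-1}{2}.$$

- If $\alpha\ge\alpha_d$, there are rank-$m$ approximations with values in $[0,1]$ and error $O(m^{-\beta})$ up to logarithms, for an explicit $\beta>\alpha-\alpha_d$.
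- If $0<\alpha<\alpha_d$, there is an indicator function on $(0,1)^d$ satisfying (1) whose uniformly bounded rank-$m$ approximations have error at least $c(\log m)^{-C}$. Up to the value of $C$, this is the worst possible behaviour.
- If $0<\alpha<\alpha_d$, there is also a function $u:(0,1)^d\to[0,1]$ satisfying (1) whose nonnegative rank-$m$ approximations have error at least $\exp(-C\sqrt{\log m\log\log m})$.

For $d=2$, the threshold corresponds to singular values $\sigma_m=O(1/m)$. For a fixed $\alpha$, the loss of algebraic convergence occurs in every dimension $d>2\alpha+1$.

The proofs build on several known ideas. The upper bound combines a spectral partition, in the spirit of weak regularity [4], with a weighted form of the random sampling used in [20, 3]. The first lower bound uses the set disjointness function and a reduction to Markov's polynomial inequality, following Nisan and Szegedy [14] and Razborov [16]; see also [18]. Those works concern uniform approximation. Here accuracy is only required in $L^2$, for a product measure under which unconstrained approximation is easy. The second lower bound uses the duality between one-sided approximation and pseudorandom measures [1], a truncated likelihood ratio as in the low-degree method [12], and estimates for random submatrices in the manner of [17].

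The paper is organized as follows. Section 2 fixes the notation and states the threshold theorem. Section 3 constructs constrained approximations for $\alpha\ge\alpha_d$. Section 4 proves the two lower bounds. Section 5 applies the results to the penalized problem of [15].

## 2. Tensor product spaces and admissible sets

### 2.1. Low-rank formats

Let $d\ge2$, let $(\Omega_k,\mu_k)$, $1\le k\le d$, be probability spaces, and let $(\Omega,\mu)$ be their product. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $V=L^2(\Omega)$ and of $V_k=L^2(\Omega_k)$. Finite sets, such as $[N]=\{1,\dots,N\}$, carry the uniform probability unless stated otherwise.

Let $\mathcal R_m$ be the set of sums of $m$ elementary tensors, with $\mathcal R_0=\{0\}$. Let $\mathcal T_m$ be the union of the spaces $U_1\otimes\dots\otimes U_d$ with $U_k\subset V_k$ and $\dim U_k\le m$. The symbol $\mathcal S$ stands for either the canonical format $\mathcal R$ or the Tucker format $\mathcal T$. The following properties are immediate.

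- We have $\mathcal R_m\subset\mathcal S_m\subset\mathcal T_m$ and $\mathcal S_m+\mathcal S_n\subset\mathcal S_{m+n}$.
- If $g\in\mathcal R_n$ has bounded factors and $v\in\mathcal S_m$, then $gv\in\mathcal S_{nm}$.
- Restriction to a product set preserves $\mathcal S_m$. So does averaging over the cells of a product of finite partitions. This averaging is an orthogonal projection and preserves constant pointwise bounds.

### 2.2. The threshold

The admissible sets are

$$K=\{v\in V;\ 0\le v\le1\},\qquad K_+=\{v\in V;\ v\ge0\}.$$

Membership of $\mathcal R_m\cap K_+$ is weaker than having $m$ terms with nonnegative factors [13]. Our lower bounds for $K_+$ therefore apply to such decompositions too.

**Definition 2.1.** *A function $u\in V$ has order $\alpha>0$ in the format $\mathcal S$, with constant $A\ge1$, if $\operatorname{dist}(u,\mathcal S_m)\le Am^{-\alpha}$ for all $m\ge1$. A sequence $v_m$ converges algebraically to $u$ if $\|u-v_m\|=O(m^{-\eta})$ for some $\eta>0$.*

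**Theorem 2.2 (Threshold).** *Let $\Omega=(0,1)^d$ with Lebesgue measure, and let $\alpha>0$. For either format $\mathcal S$, the following statements are equivalent.*

*(i) $\alpha\ge\alpha_d$.*

*(ii) For every $u\in K$ of order $\alpha$, some sequence $v_m\in\mathcal S_m\cap K$ converges algebraically to $u$.*

*(iii) For every $u\in K$ of order $\alpha$, some sequence $v_m\in\mathcal S_m$ with $\sup_m\|v_m\|_\infty<\infty$ converges algebraically to $u$.*

*(iv) For every $u\in K$ of order $\alpha$, some sequence $v_m\in\mathcal S_m\cap K_+$ converges algebraically to $u$.*

**Proof.** Theorem 3.1 shows that (i) implies (ii), which implies (iii) and (iv). If (i) fails, Theorem 4.2 contradicts (iii) and Theorem 4.5 contradicts (iv). Both counterexamples have order $\alpha$ in the format $\mathcal R$, and both lower bounds hold on $\mathcal T_m$, so they cover the two formats. ■

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d,\alpha,A$, and on the exponent $\gamma$ in Theorem 4.2.

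### 2.3. Classical inequalities

We use the following results.

- *Hoeffding* [7]. If the $Y_i$ are independent and $|Y_i|\le c_i$, then $\mathbb P(\sum(Y_i-\mathbb EY_i)\ge t)\le\exp(-t^2/(2\sum c_i^2))$ for $t>0$.
- *Bernstein.* The average of $N$ independent copies of a variable with values in $[0,B]$ and mean at most $1$ differs from that mean by more than $1/4$ with probability at most $2e^{-cN/B}$.
- *Hypercontractivity* [8, Theorem 5.10]. A polynomial $f$ of degree $k$ in independent standard Gaussian variables satisfies $(\mathbb E|f|^p)^{1/p}\le(p-1)^{k/2}(\mathbb Ef^2)^{1/2}$ for $p\ge2$.
- *Markov's polynomial inequality.* A real polynomial $g$ of degree at most $L$ satisfies $|g'(0)|\le2L^2\ell^{-1}\max_{[0,\ell]}|g|$.
- *Matrix Chernoff* [21, Theorem 5.1.1]. If $\psi_1,\dots,\psi_N$ are independent copies of a random vector $\psi$ in an $n$-dimensional Euclidean space, with $|\psi|^2\le B$, then

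$$\mathbb E\Big\|\frac1N\sum_{i=1}^N\psi_i\psi_i^*\Big\|_{op}\le2\,\|\mathbb E\,\psi\psi^*\|_{op}+\frac{B\log n}{N}.\tag{2}$$

For a real or complex kernel $W(x,y)$ on finite probability spaces, $\|W\|_{op}$ is the norm of the associated integral operator between the $L^2$ spaces. Writing the integral as a composition of integral operators and multiplications gives

$$\Big|\int\prod_{k=1}^{d-1}W_k(x_k,x_{k+1})\prod_{k=1}^df_k(x_k)\,d\mu\Big|\le\prod_{k=1}^{d-1}\|W_k\|_{op}\prod_{k=1}^d\|f_k\|_\infty.\tag{3}$$

## 3. Constrained approximations at and above the threshold

In this section the probability spaces are arbitrary. In particular, the estimates hold uniformly over all finite grids.

### 3.1. Convergence result

**Theorem 3.1 (Algebraic convergence).** *Let $u\in K$ have order $\alpha\ge\alpha_d$ in the format $\mathcal S$. Set*

$$\beta=\alpha-\frac{(d-1)\alpha}{2\alpha+1}\quad\text{if }\alpha>\alpha_d,\qquad\qquad\beta=\frac{d-1}{4d+4}\quad\text{if }\alpha=\alpha_d,$$

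*and $\kappa=d+1+(d-1)\beta$. Then*

$$\operatorname{dist}(u,\mathcal S_m\cap K)\le Cm^{-\beta}(\log m)^{\kappa}\qquad\text{for all }m\ge2.$$

The proof uses three lemmas, established in section 3.2. The first reduces $u$ to a finite grid. The second bounds an approximation error pointwise by an elementary tensor. The third uses such a bound to restore the constraints.

**Proof.** Bounded values of $m$ are covered by the approximation $0$. Let $m$ be large and let $r=\lceil m^{\beta/\alpha}\rceil\le m$.

Apply Lemma 3.2 with $\delta=2Ar^{-\alpha}$. It gives a grid with at most $N$ cells per variable, where $N\ge3$, such that the cell average $\bar u\in K$ of $u$ satisfies

$$\|u-\bar u\|\le Cm^{-\beta},\qquad\log N\le Cr\log m.\tag{4}$$

We work on this grid, with the measures of the cells as weights.

Let $j_*=\lceil\log_2N\rceil$. By averaging approximations of $u$, we obtain $w_j\in\mathcal S_{2^jm}$ with $\|\bar u-w_j\|\le2A(2^jm)^{-\alpha}$ for $0\le j<j_*$. Put $w_{j_*}=\bar u$, which belongs to $\mathcal T_N\subset\mathcal T_{2^{j_*}m}$. For $1\le j\le j_*$, the increments $y_j=w_j-w_{j-1}$ satisfy

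$$y_j\in\mathcal T_{2^{j+1}m},\qquad\|y_j\|\le C(2^jm)^{-\alpha}.$$

Apply Lemma 3.3 to $y_j$ with $m_j=\lfloor m/(j(j+1))\rfloor$ terms. Since $1/(m_j+1)\le2j^2/m$, we obtain $z_j\in\mathcal R_{m_j}$ and functions $a_{j,k}\ge0$ with $\|a_{j,k}\|\le1$ such that

$$|y_j-z_j|\le\delta_j\bigotimes_{k=1}^da_{j,k},\qquad\delta_j=Cj\,(2^jm)^{\alpha_d-\alpha}(\log m)^{\alpha_d}\sqrt{\frac{\log N}{m}}.$$

Since $\sum m_j\le m$, the tensor $y=w_0+\sum_jz_j$ belongs to $\mathcal S_{2m}$. By Hölder's inequality and $\|\cdot\|_{\ell^d}\le\|\cdot\|_{\ell^2}$,

$$|\bar u-y|\le b:=\bigotimes_{k=1}^d\Big(\sum_j\delta_j^{2/d}a_{j,k}^2\Big)^{1/2},\qquad\|b\|\le\Big(\sum_j\delta_j^{2/d}\Big)^{d/2}.$$

If $\alpha>\alpha_d$, the series $\sum_j(j2^{j(\alpha_d-\alpha)})^{2/d}$ converges, and (4) gives

$$\|b\|\le C(\log m)^{d/2}\,r^{1/2}\,m^{\alpha_d-\alpha-1/2}.$$

If $\alpha=\alpha_d$, we use $(\sum_{j\le j_*}j^{2/d})^{d/2}\le j_*^{1+d/2}$ and obtain

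$$\|b\|\le C(\log m)^{d+1}\,r^{(d+3)/2}\,m^{-1/2}.$$

The ratio $\beta/\alpha$ equals $(2\alpha-d+2)/(2\alpha+1)$ in the first case and $1/(2d+2)$ in the second. In both cases it follows that

$$\|b\|\le\eta:=Cm^{-\beta}(\log m)^{d+1}.$$

Lemma 3.4 now gives $v\in K$, of rank at most $Cm(\log m)^{d-1}$ in the format $\mathcal S$, with $\|\bar u-v\|\le C\eta$. By (4), we also have $\|u-v\|\le C\eta$. For a prescribed large rank $m'$, we take $m=\lfloor cm'/(\log m')^{d-1}\rfloor$, which gives the stated bound. ■

### 3.2. Averaging, sampling and damping

**Lemma 3.2.** *Let $u\in K$, $w\in\mathcal T_r$ and $\|u-w\|\le\delta$, with $0<\delta\le1$. Each $\Omega_k$ has a partition into at most $(3/\delta)^r$ cells such that the average $\bar u$ of $u$ over the product cells satisfies $\|u-\bar u\|\le2d\delta$.*

**Proof.** Fix $k$ and view $u$ as a function of $x_k$ with values in $L^2(\prod_{l\ne k}\Omega_l)$. Viewed in the same way, $w$ takes its values in a subspace $E$ of dimension at most $r$. Let $Q$ be the orthogonal projection onto $E$. Then $\|u-Qu\|\le\|u-w\|\le\delta$. Since $|u|\le1$, the values of $Qu$ lie in the unit ball of $E$.

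This ball has a $\delta$-net with at most $(3/\delta)^r$ points. Partition $\Omega_k$ according to the net point nearest to $Qu(x_k)$, breaking ties in a fixed order. Then $u$ is within $2\delta$ of a function that is constant in $x_k$ on each cell. If $\Pi_k$ denotes averaging in $x_k$ over these cells, it follows that $\|u-\Pi_ku\|\le2\delta$. The $\Pi_k$ are contractions, so $\|u-\Pi_1\cdots\Pi_du\|\le2d\delta$. ■

**Lemma 3.3.** *Suppose that each $\Omega_k$ has at most $N$ points, with $N\ge3$. For $y\in\mathcal T_n$ and $m\ge0$, there are $z\in\mathcal R_m$ and an elementary tensor $a$ with nonnegative factors such that*

$$\|a\|\le n^{\alpha_d}\|y\|,\qquad|y-z|\le C(\log(m+2))^{\alpha_d}\sqrt{\frac{\log N}{m+1}}\;a.$$

**Proof.** Expand $y$ in orthonormal systems of at most $n$ functions in each of the first $d-1$ variables:

$$y(x)=\sum_{i=(i_1,\dots,i_{d-1})}\varphi_{1,i_1}(x_1)\cdots\varphi_{d-1,i_{d-1}}(x_{d-1})\,\psi_i(x_d).$$

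Let $\varphi_k=(\varphi_{k,l})_l$. Put $a_k=|\varphi_k|$ for $k<d$, put $a_d=(\sum_i\psi_i^2)^{1/2}$, and let $a=\otimes_ka_k$. Then $\|a_k\|\le\sqrt n$ for $k<d$ and $\|a_d\|=\|y\|$, which gives the bound on $\|a\|$. The Cauchy–Schwarz inequality gives $|y|\le a$, which settles the case $m=0$.

Let $m\ge1$, and let $g_1,\dots,g_{d-1}$ be independent standard Gaussian vectors. Define

$$f_k=\sqrt{\pi/2}\;a_k\operatorname{sign}(g_k\cdot\varphi_k)\quad(k<d),\qquad f_d=\sum_ig_{1,i_1}\cdots g_{d-1,i_{d-1}}\psi_i.$$

Rotation invariance gives $\mathbb E[g_kf_k(x_k)]=\varphi_k(x_k)$ for $k<d$. Hence $\mathbb E[\otimes_kf_k]=y$.

For each $x_d$, the variable $f_d(x_d)$ is a Gaussian polynomial of degree $d-1$ with second moment $a_d(x_d)^2$. Take $p=2+\log m$ and $\Lambda=ep^{\alpha_d}$. By hypercontractivity,

$$\mathbb P\big(|f_d(x_d)|>\Lambda a_d(x_d)\big)\le e^{-p}\le1/m.$$

Let $Z$ be the elementary tensor obtained from $\otimes_kf_k$ by replacing $f_d$ with $f_d\mathbf 1_{\{|f_d|\le\Lambda a_d\}}$. Pointwise, $|Z|\le C\Lambda a$, and the Cauchy–Schwarz inequality gives $|\mathbb EZ-y|\le Ca/\sqrt m$.

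Let $z$ be the average of $m$ independent copies of $Z$. Apply Hoeffding's inequality at each of the at most $N^d$ points and take a union bound. With positive probability,

$$|z-\mathbb EZ|\le C\Lambda a\sqrt{\log(4N^d)/m}\quad\text{everywhere},$$

which proves the lemma. ■

**Lemma 3.4.** *Let $u\in K$ and $y\in\mathcal S_n$. Suppose that $|u-y|\le b$, where $b=\otimes_kb_k$ has nonnegative factors and $\|b\|\le\eta$, with $0<\eta\le1$. Then there is $v\in K\cap\mathcal S_{(n+1)L}$, where $L=\lfloor1+\log_2(1/\eta)\rfloor^{d-1}$, such that $\|u-v\|\le C\eta$.*

**Proof.** We may assume that $b\ne0$, that $\|b_k\|=1$ for $k<d$, and that $\|b_d\|\le\eta$. For $k<d$, let $\tilde b_k(x_k)$ be the smallest element of $\{1,2,4,\dots\}$ that is at least $b_k(x_k)$. Then $\tilde b_k\le1+2b_k$, so $\|\tilde b_k\|\le3$. Put

$$\tilde b=\tilde b_1\otimes\dots\otimes\tilde b_{d-1}\otimes b_d,\qquad G=\{\tilde b_k\le1/\eta\text{ for all }k<d\},\qquad g=\frac{\mathbf 1_G}{1+2\tilde b}.$$

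We have $b\le\tilde b$, $\|\tilde b\|\le3^{d-1}\eta$ and $\mu(\Omega\setminus G)\le9d\eta^2$.

On $G$, the tuple $(\tilde b_1,\dots,\tilde b_{d-1})$ takes at most $L$ values. Each value is taken on a product set, on which $g$ depends only on $x_d$. Thus $g\in\mathcal R_L$, with bounded factors.

Set $v=g\,(y+b)\in\mathcal S_{(n+1)L}$. Since $0\le u\le y+b\le u+2b\le1+2\tilde b$, we have $v\in K$. Finally,

$$|v-u|\le g\,(y+b-u)+(1-g)u\le2b+2\tilde b+\mathbf 1_{\Omega\setminus G},$$

and the right-hand side has norm at most $C\eta$. ■

Averaging alone gives a logarithmic rate for every positive order.

**Proposition 3.5.** *If $u\in K$ has order $\alpha>0$ in either format, then $\operatorname{dist}(u,\mathcal R_m\cap K)\le C(\log\log m/\log m)^\alpha$ for all $m\ge3$.*

**Proof.** For large $m$, apply Lemma 3.2 with $r=\lfloor c\log m/\log\log m\rfloor$ and $\delta=2Ar^{-\alpha}$. If $c$ is small, there are at most $(3/\delta)^{dr}\le m$ product cells, so $\bar u\in\mathcal R_m\cap K$. ■

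## 4. Loss of algebraic convergence below the threshold

Throughout this section, $0<\alpha<\alpha_d$.

### 4.1. From finite tensors to a single function

Let $u_j$, $j\ge j_0\ge1$, be tensors with values in $[0,1]$ on finite grids $X_j^d$. Let $I_j=(\frac1{j+1},\frac1j)$, which has length $\ell_j=\frac1{j(j+1)}$, and divide $I_j$ into $|X_j|$ equal intervals. The *assembled function* $u$ on $(0,1)^d$ is the step function given by $u_j$ on each cube $I_j^d$, and zero elsewhere.

**Lemma 4.1.** *If all the $u_j$ have order $\alpha$ in the format $\mathcal R$, with a common constant, then so does $u$, with a possibly larger constant. Moreover, for $v\in\mathcal T_m$, the tensor $v_j$ of cell averages of $v$ on $I_j^d$ belongs to $\mathcal T_m$ and satisfies*

$$\|u-v\|\ge\ell_j^{d/2}\|u_j-v_j\|.\tag{5}$$

**Proof.** For every real $t>0$ we have $\operatorname{dist}(u_j,\mathcal R_{\lfloor t\rfloor})\le Ct^{-\alpha}$. For $t<1$, this follows from $\|u_j\|\le1$. Allocate $\lfloor m\ell_j\rfloor$ terms to the $j$-th cube. Since $\sum\ell_j\le1$ and $d-2\alpha>1$,

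$$\operatorname{dist}(u,\mathcal R_m)^2\le Cm^{-2\alpha}\sum_j\ell_j^{d-2\alpha}\le Cm^{-2\alpha}.$$

The second assertion follows from the properties of restriction and averaging in section 2.1. ■

### 4.2. Bounded approximations of an indicator function

**Theorem 4.2 (Bounded approximations).** *Let $0<\alpha<\alpha_d$ and $\gamma>\gamma_0:=\alpha d/(d-1-2\alpha)$. There is a countable union of boxes $\mathcal O\subset(0,1)^d$ such that $u=\mathbf 1_{\mathcal O}$ has order $\alpha$ in the format $\mathcal R$, and*

$$\|u-v\|\ge c\,\big(M(\log m)^2\big)^{-\gamma}$$

*for all $m\ge2$, all $M\ge1$ and all $v\in\mathcal T_m$ with $\|v\|_\infty\le M$.*

For integers $s,q\ge2$, let $X=[q]^s$. On $X^d$, define

$$\xi_i(x)=\mathbf 1_{\{x_{1,i}=\dots=x_{d,i}\}},\qquad t=\sum_{i=1}^s\xi_i,\qquad h=\sum_{i=1}^s\Big(\frac{\xi_i}p-1\Big),\qquad p=q^{1-d}.\tag{6}$$

The $\xi_i$ are independent Bernoulli variables with mean $p$, and each belongs to $\mathcal R_q$.

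**Proof.** Choose

$$s=2^j,\qquad q=\big\lceil s^{(1+2\alpha)/(d-1-2\alpha)}\big\rceil,\qquad n=sq,\qquad\lambda=sp.$$

Then $s^{1+2\alpha}\le q^{d-1-2\alpha}$, and

$$2^{1-d}s^{-2\gamma_0}\le\lambda\le n^{-2\alpha}.\tag{7}$$

Take $j_0$ so large that $\lambda\le1/4$ for $j\ge j_0$. Let $u_j=\mathbf 1_{\{t\ge1\}}$, and let $u$ be the assembled function.

*Unconstrained approximation.* Consider the inclusion–exclusion sums

$$w_k=\sum_{l=1}^k(-1)^{l-1}\binom tl,\qquad w_0=0.$$

The tensor $\binom tl=\sum_{|I|=l}\prod_{i\in I}\xi_i$ has canonical rank at most $n^l$, so $w_k\in\mathcal R_{2n^k}$. The difference $u_j-w_k$ vanishes where $t=0$ and equals $(-1)^k\binom{t-1}k$ elsewhere. Hence $|u_j-w_k|\le2^t\mathbf 1_{\{t>k\}}$. Since $\mathbb P(t=l)\le\lambda^l/l!$,

$$\|u_j-w_k\|^2\le\sum_{l>k}\frac{(4\lambda)^l}{l!}\le e^4\lambda^{k+1}\le e^4n^{-2\alpha(k+1)}.$$

Given $m\ge1$, let $k\ge0$ be the smallest integer with $m<2n^{k+1}$. Then $w_k\in\mathcal R_m$ and $\|u_j-w_k\|\le e^22^\alpha m^{-\alpha}$. By Lemma 4.1, $u$ has order $\alpha$.

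*Bounded approximation.* The function $h$ has mean zero and equals $-s$ on $\{t=0\}$. Therefore

$$(u_j,h)=s(1-p)^s\ge\frac{3s}4,\qquad\|h\|^2=\frac{s(1-p)}p\le\frac{s^2}\lambda.$$

Let $v$ be as in the statement, and let $C_0$ be the constant of Lemma 4.3 below. Choose the smallest $j\ge j_0$ such that $s=2^j\ge4C_0M(\log m)^2$. Then $s\le CM(\log m)^2$.

The averaged tensor $v_j\in\mathcal T_m$ is bounded by $M$, so Lemma 4.3 gives $|(v_j,h)|\le s/4$. It follows that

$$\|u_j-v_j\|\ge\frac{(u_j-v_j,h)}{\|h\|}\ge\frac{\sqrt\lambda}2.$$

By (5) and (7), $\|u-v\|\ge cj^{-d}2^{-j\gamma_0}\ge cs^{-\gamma}$, which ends the proof. ■

**Lemma 4.3.** *There is a constant $C_0$, depending only on $d$, such that for all $s,q,m\ge2$ and all $v\in\mathcal T_m$ on $X^d$, the function $h$ of (6) satisfies*

$$|(v,h)|\le C_0(\log m)^2\|v\|_\infty.$$

**Proof.** Assume that $\|v\|_\infty=1$. For $\rho\in\mathbb C$, put

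$$D_\rho=\prod_{i=1}^s\Big(1+\rho\Big(\frac{\xi_i}p-1\Big)\Big),\qquad g(\rho)=\int vD_\rho\,d\mu.$$

Then $g$ is a real polynomial with $g'(0)=(v,h)$. For $\rho\in[0,1]$, $D_\rho$ is a probability density, so $|g(\rho)|\le1$. We now bound $g$ on the disc $|\rho|\le\rho_0:=1/(2d-2)$.

For such $\rho$, the function $1+2\operatorname{Re}\sum_{l=1}^{d-1}\rho\zeta^{-l}$ is a probability density on the unit circle, with respect to normalized arc length. A random $\zeta$ with this density satisfies $\mathbb E\zeta^l=\rho$ for $1\le l\le d-1$. Hence

$$\mathbb EF(\zeta)=F(0)+\rho\,(F(1)-F(0))\tag{8}$$

for every polynomial $F$ of degree at most $d-1$.

Define a kernel on $[q]\times[q]$ by $\omega_\zeta(a,b)=1+\zeta(q\mathbf 1_{\{a=b\}}-1)$. Its operator is $P+\zeta(I-P)$, where $P$ is the orthogonal projection onto the constants. It is therefore unitary when $|\zeta|=1$. The polynomial

$$F(\zeta)=\prod_{k<d}\omega_\zeta(x_{k,i},x_{k+1,i})$$

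satisfies $F(0)=1$ and $F(1)=\xi_i(x)/p$. Taking independent copies $\zeta_1,\dots,\zeta_s$ and using (8), we obtain

$$D_\rho(x)=\mathbb E\prod_{k<d}W(x_k,x_{k+1}),\qquad W=\omega_{\zeta_1}\otimes\dots\otimes\omega_{\zeta_s}.$$

The kernel $W$ is unitary on $L^2(X)$. By (3),

$$\Big|\int D_\rho\,\bigotimes_kf_k\,d\mu\Big|\le\prod_k\|f_k\|_\infty\qquad\text{for }|\rho|\le\rho_0.\tag{9}$$

Next, let $v\in U_1\otimes\dots\otimes U_d$ with $\dim U_k\le m$. For each $U_k$, choose $\dim U_k$ interpolation points that maximize the modulus of the collocation determinant of a fixed basis. By Cramer's rule, the associated Lagrange functions are bounded by $1$. Tensor product interpolation then writes $v$ as a combination of at most $m^d$ products of these functions, whose coefficients are values of $v$ (compare [5, Lemma 22]). Thus (9) gives $|g(\rho)|\le m^d$ for $|\rho|\le\rho_0$.

Let $g_L$ be the Taylor polynomial of $g$ at $0$, of degree $L=\lceil d\log_2m\rceil$. Cauchy's estimates give $|g-g_L|\le m^d2^{-L}\le1$ on $[0,\rho_0/2]$. Hence $|g_L|\le2$ on this interval. Markov's polynomial inequality yields

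$$|g'(0)|=|g_L'(0)|\le16(d-1)L^2,$$

which proves the lemma. ■

**Remark 4.4.** *Theorem 4.2 also quantifies the overshoot of algebraically convergent approximations of $\mathbf 1_{\mathcal O}$. If $v_m\in\mathcal T_m$ has error $O(m^{-\eta})$, then $\|v_m\|_\infty$ is, for large $m$, at least a constant times $m^{\eta/\gamma}(\log m)^{-2}$.*

### 4.3. Nonnegative approximations

The blocks of section 4.2 give no obstruction to nonnegativity, since the sums $w_k$ with $k$ odd are nonnegative. We use a different construction: a low-rank tensor which is negative on a very sparse, but well distributed, set of entries.

**Theorem 4.5 (Nonnegative approximations).** *Let $0<\alpha<\alpha_d$. There is $u\in K$ on $(0,1)^d$, of order $\alpha$ in the format $\mathcal R$, such that*

$$\operatorname{dist}(u,\mathcal T_m\cap K_+)\ge\exp\big(-C\sqrt{\log m\,\log\log m}\big)\qquad\text{for all }m\ge3.$$

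**Proof.** Assemble the tensors $u_j$ of Proposition 4.6 below. By Lemma 4.1, $u$ has order $\alpha$. Given $m\ge3$, take the smallest $j\ge j_0$ with $j^{j^2}\ge m$. Then $j^2\log j\le C\log m$ and $\log j\le C\log\log m$, so

$$j\log j\le C\sqrt{\log m\log\log m}.$$

If $v\in\mathcal T_m\cap K_+$, then $v_j\ge0$, and (5) gives $\|u-v\|\ge\ell_j^{d/2}j^{-Cj}$. ■

**Proposition 4.6.** *Let $0<\alpha<\alpha_d$. There is $j_0$ such that, for each $j\ge j_0$, there are an integer $N\le j^{Cj^2}$ and a tensor $u_j:[N]^d\to[0,1]$ with the following properties.*

*(i) $\operatorname{dist}(u_j,\mathcal R_m)\le m^{-\alpha}$ for all $m\ge1$.*

*(ii) $\|u_j-v\|\ge j^{-Cj}$ for every nonnegative $v\in\mathcal T_m$ with $m\le j^{j^2}$.*

We first fix the parameters. Since $\alpha<\alpha_d$, we can choose $\theta\in(0,1/8)$ such that

$$\alpha\,(1+8(d-1)\theta)\le\alpha_d\,(1-8\theta).\tag{10}$$

Put

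$$R=j^{4dj},\qquad a=\frac2\theta\sqrt{j\log R},\qquad N=\big\lceil e^{(1/2+2\theta)a^2}\big\rceil.$$

Thus $a^2$ is a constant multiple of $j^2\log j$, and $N\le j^{Cj^2}$. For large $j$ we have $2/\theta\le a\le j^2\le R^{1/6}$ and $\log N\le R$. Let $X=\{-1,1\}^R$, and define

$$z(x,y)=R^{-1/2}\sum_{i=1}^Rx_iy_i,\qquad x,y\in X.$$

A *sample* is a list of $N$ independent uniform points of $X$. Evaluating a kernel at the points of two samples gives a kernel on $[N]\times[N]$, which we call the sampled kernel.

**Lemma 4.7.** *For large $j$, there are symmetric kernels $D\ge0$ and $h$ on $X\times X$ with the following properties.*

*(i) $D$ vanishes where $z<(1-\theta)a$.*

*(ii) $\int h(x,y)^2\,dy\le a^{2j}$ for every $x$.*

*(iii) For two independent samples, with probability tending to $1$ as $j\to\infty$, all row and column averages of the sampled kernel $D$ lie in $[1/2,2]$, and the sampled kernel $D-h$ has operator norm at most $R^{-j/4}$.*

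**Proof.** Let $\rho=a/\sqrt R\le R^{-1/3}$, and define

$$D_0(x,y)=\prod_{i=1}^R(1+\rho x_iy_i),\qquad D=D_0\mathbf 1_{\{|z-a|\le\theta a\}},\qquad h(x,y)=\sum_{|I|<j}\rho^{|I|}\prod_{i\in I}x_iy_i.$$

Property (i) is clear. Orthogonality gives $\int h^2dy=\sum_{l<j}\binom Rl\rho^{2l}\le\sum_{l<j}a^{2l}\le a^{2j}$, which is (ii). We also have $|h|\le\sum_{l<j}R^l\le R^j$.

*Estimates before sampling.* For fixed $x$, $D_0(x,\cdot)$ is a probability density under which the $x_iy_i$ are independent with mean $\rho$. Under this density $z$ has mean $a$, and Hoeffding's inequality gives

$$\int(D_0-D)(x,y)\,dy\le2e^{-\theta^2a^2/2}=2R^{-2j}.\tag{11}$$

Since $D_0-D$ is symmetric and nonnegative, the same number bounds its operator norm. The kernel $D_0-h$ is diagonal in the Walsh basis, with eigenvalues in $[0,\rho^j]$. Thus $\Psi=D-h$ satisfies

$$\|\Psi\|_{op}\le3R^{-j/3}.$$

The inequality $\log(1+t)\le t-t^2/2+t^3/3$, valid for $t>-1$, gives $\log D_0\le az-a^2/2+a^3/(3\sqrt R)$. Hence

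$$D\le B:=e^{(1/2+\theta)a^2+1}.$$

Our parameters satisfy $B\ge R^{2j}$ and $B/N\le e^{1-\theta a^2}\le eR^{-4j}$. In particular,

$$\Psi^2\le2D^2+2h^2\le2B(D+1).\tag{12}$$

*Averages after sampling.* Let $(x^i)$ and $(y^l)$ be the two samples. Let $E$ be the event that $\frac1N\sum_iD(x^i,y)\in[1/2,2]$ for every $y\in X$. By (11), the mean of $D(\cdot,y)$ lies in $[3/4,1]$. Bernstein's inequality gives

$$\mathbb P(E^c)\le2^{R+1}e^{-cN/B}\longrightarrow0.$$

The same holds with the samples exchanged. This proves the assertion on row and column averages.

*Operator norm after sampling.* Let $\Psi_1(i,y)=\Psi(x^i,y)$ and $\Psi_2(i,l)=\Psi(x^i,y^l)$. Apply (2) to the vectors $\Psi(x^i,\cdot)\in L^2(X)$, whose squared norms are at most $4B$ by (12). This gives

$$\mathbb E\|\Psi_1\|_{op}^2\le2\|\Psi\|_{op}^2+4BR/N.$$

Now condition on a first sample for which $E$ holds. By (12), every vector $\Psi_1(\cdot,y)\in L^2([N])$ has squared norm at most $6B$. A second application of (2) bounds the conditional expectation of $\|\Psi_2\|_{op}^2$ by $2\|\Psi_1\|_{op}^2+6B(\log N)/N$. Therefore

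$$\mathbb E\big[\mathbf 1_E\|\Psi_2\|_{op}^2\big]\le4\|\Psi\|_{op}^2+14BR/N\le CR^{-2j/3}.$$

It follows that $\mathbb P(\|\Psi_2\|_{op}>R^{-j/4})\le\mathbb P(E^c)+CR^{-j/6}$, which tends to $0$. ■

**Proof of Proposition 4.6.** On $X^d$, define

$$w=(d-1)(1-2\theta)a-\sum_{k<d}z(x_k,x_{k+1}),\qquad\nu=\prod_{k<d}D(x_k,x_{k+1}),\qquad H=\prod_{k<d}h(x_k,x_{k+1}).$$

Put $n_0=dR$. Then $w\in\mathcal R_{n_0}$ and $|w|\le n_0$. By Lemma 4.7(i),

$$w\le-(d-1)\theta a\le-1\quad\text{wherever }\nu>0.\tag{13}$$

The $(d-1)R$ signs $x_{k,i}x_{k+1,i}$ are independent and uniform. By Hoeffding's inequality,

$$\mathbb P(w<0)\le e^{-(d-1)(1-2\theta)^2a^2/2}=o\big(N^{-(d-1)(1-8\theta)}\big),$$

where we used $(1-2\theta)^2>(1+4\theta)(1-8\theta)$. By Lemma 4.7(ii), $\int H^2\le a^{2j(d-1)}$.

*Choice of the grid.* Draw $d$ independent samples, one for each variable. From now on, regard $w,\nu,H$ as tensors on $[N]^d$. By the two first-moment estimates above and Lemma 4.7(iii), for large $j$ we can fix samples such that:

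- the proportion of negative entries of $w$ is at most $N^{-(d-1)(1-8\theta)}$;
- $\|H\|\le a^{dj}$;
- the conclusions of Lemma 4.7(iii) hold for each pair of consecutive samples.

Write $w=w_+-w_-$ for the positive and negative parts, and define

$$u_j=n_0^{-1-\alpha}\,w_+.$$

Its values lie in $[0,n_0^{-\alpha}]\subset[0,1]$.

*Proof of (i).* The tensor $w_-$ has at most $n_1=N^{1+8(d-1)\theta}$ nonzero entries, so its canonical rank is at most $n_1$. By (10),

$$\|w_-\|\le n_0N^{-\alpha_d(1-8\theta)}\le n_0n_1^{-\alpha}.\tag{14}$$

For $m\le n_0$, the approximation $0$ has error at most $n_0^{-\alpha}\le m^{-\alpha}$. For $n_0\le m\le n_0n_1$, the approximation $n_0^{-1-\alpha}w$ has error at most $(n_0n_1)^{-\alpha}\le m^{-\alpha}$. For larger $m$ we have $m\ge n_0+n_1$, so $u_j\in\mathcal R_m$.

*Proof of (ii).* Let $v\ge0$ belong to $\mathcal T_m$, with $m\le j^{j^2}$, and put $y=n_0^{1+\alpha}v-w$. For large $j$, we have $y\in\mathcal T_n$ with $n=2j^{j^2}$. Note that $n^d=2^dR^{j/4}$. By (13), $y\ge1$ wherever $\nu>0$.

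Expand $y=\sum_ic_i\bigotimes_k\varphi_{k,i_k}$ in orthonormal systems of at most $n$ functions per variable. Then $\sum_i|c_i|\le n^{d/2}\|y\|$. Let

$$\tau=\frac1{d\,2^{2d-1}},\qquad G_k=\Big\{\sum_l\varphi_{k,l}^2\le n/\tau\Big\},\qquad G=G_1\times\dots\times G_d.$$

The complement of each $G_k$ has measure at most $\tau$. The bounds on the row and column averages of $D$ show that $\int\nu\ge2^{1-d}$, and that each one-variable marginal density of $\nu$ is at most $2^{d-1}$. Consequently,

$$(\nu,\mathbf 1_Gy)\ge\int_G\nu\ge2^{1-d}-d\tau2^{d-1}=2^{-d}.\tag{15}$$

The sampled kernels $D$ have operator norm at most $2$ by the Schur test. Hence the sampled kernels $h$ have operator norm at most $3$. Replace the factors $D$ of $\nu$ by $h$ one at a time and use (3). For all functions $f_k$, this gives

$$\Big|\Big(\nu-H,\bigotimes_kf_k\Big)\Big|\le(d-1)3^{d-2}R^{-j/4}\prod_k\|f_k\|_\infty.$$

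Apply this with $f_k=\mathbf 1_{G_k}\varphi_{k,i_k}$, which is bounded by $\sqrt{n/\tau}$, and sum over $i$. We obtain

$$|(\nu-H,\mathbf 1_Gy)|\le CR^{-j/4}n^d\|y\|\le C\|y\|.$$

Together with (15), this gives $2^{-d}\le(\|H\|+C)\|y\|$. Therefore $\|y\|\ge ca^{-dj}\ge cj^{-2dj}$.

Finally, $n_0^{1+\alpha}(v-u_j)=y-w_-$, and (14) gives $\|w_-\|\le j^{-cj^2}$ for large $j$. Since $n_0=dj^{4dj}$, we conclude that $\|u_j-v\|\ge j^{-Cj}$. ■

**Remark 4.8.** *Replacing $m$ by $m^2$ changes only the constants in Theorems 4.2 and 4.5. Both counterexamples therefore apply to every format whose rank-$m$ set lies between $\mathcal R_m$ and $\mathcal T_{m^2}$, including the tensor train and hierarchical formats. The counterexamples are necessarily rough: for a Hölder continuous function on $(0,1)^d$, averages on uniform grids already converge algebraically.*

## 5. Application to penalized best approximations

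For the bounds $0\le v\le1$, the functional minimized in [15] is

$$J_\epsilon(v)=\frac12\|u-v\|^2+\epsilon\int_\Omega\big([-v]_+^2+[v-1]_+^2\big)\,d\mu=\frac12\|u-v\|^2+\epsilon\operatorname{dist}(v,K)^2.$$

If $u\in K$ has order $\alpha$, the inequality $\operatorname{dist}(v,K)\le\|u-v\|$ gives

$$\inf_{\mathcal S_m}J_\epsilon\le\big(\tfrac12+\epsilon\big)A^2m^{-2\alpha}.$$

A parameter $\epsilon\le m^\eta$ with $\eta<2\alpha$ is therefore always compatible with an algebraic rate. For much larger parameters, the threshold appears.

**Corollary 5.1.** *(i) Under the assumptions of Theorem 3.1, for all $m\ge2$ and all $\epsilon\ge0$,*

$$\inf_{\mathcal S_m}J_\epsilon\le Cm^{-2\beta}(\log m)^{2\kappa}.$$

*(ii) Let $0<\alpha<\alpha_d$, and let $u$ be the function constructed in Theorem 4.5. There is a constant $C$ such that, for all $m\ge3$ and all $\epsilon\ge m^C$,*

$$\inf_{\mathcal T_m}J_\epsilon\ge\exp\big(-C\sqrt{\log m\,\log\log m}\big).$$

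**Proof.** The penalty vanishes on $K$, so (i) follows from Theorem 3.1.

For (ii), it suffices to consider $v\in\mathcal T_m$ with $J_\epsilon(v)\le1$. Then $\|[-v]_+\|\le\epsilon^{-1/2}$. Take the smallest $j\ge j_0$ with $j^{j^2}\ge m+1$. Let $\delta=j^{-Cj}$ be the lower bound in Proposition 4.6(ii).

Since $j^2\log j\le C\log m$, there is a constant $C_1$ such that $\delta\ge m^{-C_1}$ and each cell of $I_j^d$ has volume $(\ell_j/N)^d\ge m^{-C_1}$. By the Cauchy–Schwarz inequality, every cell average of $v$ is at least $-(m^{C_1}/\epsilon)^{1/2}$. If $\epsilon\ge4m^{3C_1}$, this number is at least $-\delta/2$.

The tensor $v_j+\delta/2$ is then nonnegative and belongs to $\mathcal T_{m+1}$. Proposition 4.6 gives $\|u_j-v_j\|\ge\delta/2$, and (5) gives $J_\epsilon(v)\ge\ell_j^d\delta^2/8$. We conclude as in the proof of Theorem 4.5. ■

The progressive decompositions of [15], with or without updates, produce elements of $\mathcal R_m$ after $m$ steps. Part (ii) applies to them and to any other rank-$m$ construction. Part (i) concerns the best rank-$m$ value, and does not assert that the progressive decompositions attain it.

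**Remark 5.2.** *One motivation in [15] is the separation of diffusion coefficients. For $0<\alpha<\alpha_d$, the two-phase coefficient $1+\mathbf 1_{\mathcal O}$ from Theorem 4.2 has contrast $2$ and order $\alpha$. Subtracting a constant adds at most one to the rank. Hence rank-$m$ coefficients with values in any fixed interval approximate it in $L^2$ with error at least a constant times $(\log m)^{-2\gamma}$.*

## 6. Conclusion

For functions with values in $[0,1]$, an unconstrained $L^2$ rate $m^{-\alpha}$ in the canonical or Tucker format guarantees an algebraic constrained rate exactly when $\alpha\ge(d-1)/2$. The threshold is the same for exact bounds, for uniform boundedness and for nonnegativity. This answers, in the worst case and on the scale of algebraic rates, the question raised in [15]. At and above the threshold, the bounds can be imposed exactly at a polynomial cost in rank. Below it, no alternative definition can achieve this for all functions of order $\alpha$.

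The threshold is sharp, but we have not determined the optimal rates on either side of it. We do not know whether the exponent $\beta$ of Theorem 3.1 is best possible. Below the threshold, Proposition 3.5 and Theorem 4.2 show that the worst bounded rate is logarithmic, with different exponents in the two estimates. For nonnegativity alone, the worst rate lies between the bounds of Proposition 3.5 and Theorem 4.5. It also remains to find a progressive algorithm that attains the rate of Theorem 3.1.
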